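\documentclass[letterpaper,12pt]{amsart}
\usepackage{times}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\mathrm{av}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Dir}{\mathcal E}
\newcommand{\NL}{\mathcal N}
\newcommand{\dr}{\mathcal A}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}
\title[Noise and the Invisible Hand]{Noise and the Invisible Hand: a Square-Root Law for Sparse Gross-Substitutes Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

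\begin{abstract}
How much noise can a large market absorb before its prices leave the neighborhood of equilibrium? We study the full nonlinear proportional t\^atonnement, with independent unbiased noise of variance rate of order $\kappa^2$ on each price. The market is any uniformly smooth gross-substitutes market on a bounded-degree network, with uniformly strict substitution along edges and equilibrium values in a bounded range. Let $\lambda$ be its algebraic connectivity. When the Jacobian at equilibrium is self-adjoint, we show that the steady-state log prices are within mean square distance $O(\kappa^4/\lambda)$, per good, of the Gaussian predicted by linearization, for every market size and noise level. For other Jacobians we lose a logarithm. In the self-adjoint case noise $\kappa^2\ll\sqrt\lambda$ is therefore always tolerated. On every vertex-transitive network this threshold is attained by a CES market with two elasticities. The cause is invisible to linearization: demand turns unbiased noise into a systematic price bias, for which we give a formula. On grids of dimension three or more, where the linear theory predicts errors $O(\kappa)$ at every size, any fixed small noise can move almost all of the value of a large market to a vanishing fraction of its goods.
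\end{abstract}
\maketitle

\section{Introduction}
Prices are disturbed all the time, and an equilibrium is a useful prediction only if price adjustment keeps up with the disturbances. One would like to know how much noise a market can absorb, and how the answer depends on who trades with whom.

Rabani and Schulman~\cite{RS} raised this question for continuous-time proportional t\^atonnement. For a class of Arrow--Debreu markets with CES utilities they showed that the damping rate $\lambda$ of small perturbations is governed by the algebraic connectivity of the trade network. They then added noise of intensity $\kappa$ to the \emph{linearized} dynamics, and obtained a Gaussian steady state centered at equilibrium. This describes a fixed market as the noise tends to zero. Market structure matters most, however, in the other regime, a large market at a given noise level. There $\lambda$ may be tiny, and the terms discarded by linearization have time $1/\lambda$ in which to accumulate.

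Two answers suggest themselves. The Lyapunov argument of Arrow, Block and Hurwicz~\cite{ABH} applies to the nonlinear dynamics and shows that noise $\kappa^2\ll\lambda$ is harmless. The linear theory is far more optimistic. It predicts that the variance of a relative price is proportional to an effective resistance, so that a market on a three-dimensional grid should tolerate a constant level of noise, however large the grid is.

We show that the worst-case answer is neither of these: it is $\kappa^2\approx\sqrt\lambda$. Our setting is that of smooth gross-substitutes markets on bounded-degree networks, under the uniformity conditions of Section~\ref{model}. The participants may all be different and the network needs no symmetry. We prove that the error of the linear theory is $O(\kappa^2/\sqrt\lambda)$ per good, with an extra logarithm if the Jacobian is not self-adjoint. The bound has no smallness hypothesis and no other dependence on the size of the market. In the self-adjoint case we identify a term that can be this large, a deterministic displacement of prices which solves a Poisson equation on the network. From it we obtain, on every vertex-transitive network, a market whose prices are off by a constant when $\kappa^2$ reaches a constant times $\sqrt\lambda$. On grids we also show what can happen beyond the threshold: most prices become exponentially small relative to the average price.

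The mechanism is simple. Suppose that two participants buy from each other, and that one responds to prices more sharply than the other. At equilibrium their payments balance. When their relative price fluctuates, the net payment is a convex function of the fluctuation, so on average money flows in one direction, at a rate of order $\kappa^2$. Along a chain of $L$ such relationships this supports a difference of order $\kappa^2L$ in log prices. Many parallel chains average the fluctuations away, but they do not average away this flow.

For the upper bound we compare the prices with a moving reference, in place of the equilibrium. The reference follows the linearized dynamics and receives nearly the same multiplicative shocks as the market. By Walras' law it then fails to obey the true dynamics only through money flows of order $\kappa^2$ along edges, and such flows cost $\kappa^4$ in a relative entropy estimate. The main technical step is to keep the reference bounded, on an arbitrary network, at no greater cost.

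\subsection{Other related work}
For linear dynamics with additive noise, the role of the Laplacian spectrum and of dimension is well known from the study of consensus~\cite{XBK,BJMP}. For Cobb--Douglas utilities our equation is linear in the prices, with multiplicative noise. It is then the wealth model of Bouchaud and M\'ezard~\cite{BM}, and on $\mathbb Z^d$ the parabolic Anderson model, which has steady states of finite variance when $d\ge3$ and the noise is small~\cite{Shiga,CM,GH}. The effect studied here is absent from that model.

In logarithmic coordinates, gross-substitutes t\^atonnement is a monotone model of surface growth. The analysis of the KPZ equation at weak noise in~\cite{MU} goes through an exact linearization, and the general variance bounds of~\cite{Chatterjee} grow with time. Both assume spatial homogeneity. We know of no earlier bound of the order of Theorem~\ref{main} for nonlinear dynamics on general networks.

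Several ingredients are borrowed. That monotonicity and a conservation law give a contraction is due to Crandall and Tartar~\cite{CT}. Comparison with an approximate solution in relative entropy is the method of Yau~\cite{Yau}; see also~\cite{MMP}. The heat kernel bounds use the argument of Nash~\cite{Nash}. Rectification of noise by an asymmetric nonlinearity is an old theme in physics~\cite{Brillouin,Reimann}, from which we take the word \emph{ratchet}.

\section{The model}\label{model}
There are $n\ge2$ goods, which are the vertices of a connected graph $G$. We choose units so that the price vector $\one=(1,\dots,1)$ is an equilibrium, and let $r_i$ be the supply of good $i$. Thus $r_i$ is also its equilibrium value; it is the equilibrium price in the units of~\cite{RS}. Write
\[ \ip fh=\sum_i r_if_ih_i,\qquad \|f\|^2=\ip ff,\qquad N=\sum_i r_i,\qquad \|f\|_\av^2=\|f\|^2/N . \]
Means, adjoints and Hilbert--Schmidt norms refer to this inner product, and $\Pi$ is the projection onto constant vectors. Products and functions of vectors are taken coordinatewise. Inside a product of operators, a vector stands for multiplication by that vector.

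At positive prices $p$, the demand for good $i$ is $r_i(1+z_i(p))$, where $z_i\ge-1$ is a $C^3$ function. Put $F(p)=p\,z(p)$. We assume the following, for a constant $K$.
\begin{enumerate}
\item[(a)] \emph{Exchange economy.} The function $z$ is homogeneous of degree $0$, $z(\one)=0$, and Walras' law $\ip{F(p)}\one=0$ holds.
\item[(b)] \emph{Sparsity and bounded range.} Degrees in $G$ are at most $K$, $z_i$ depends only on prices within distance $K$ of $i$, and $1/K\le r_i\le K$.
\item[(c)] \emph{Smoothness.} The partial derivatives of $z_i$ of orders one to three are bounded by $K$ on $[1/2,2]^n$.
\item[(d)] \emph{Gross substitutes.} $\partial_jz_i\ge0$ for $j\ne i$. If $j$ is a neighbor of $i$, then $p_j\partial_jz_i(p)\ge1/K$ whenever $p_j\ge1/2$ and all other prices lie in $[1/2,2]$.
\end{enumerate}
The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

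Let $D=z'(\one)=F'(\one)$. We call the market \emph{balanced} if $D$ is self-adjoint. In every case $D$ has nonnegative off-diagonal entries and $D\one=D^*\one=0$. Hence
\begin{equation}\label{dirichlet}
\ip f{-Df}=\tfrac12\sum_{i,j}r_iD_{ij}(f_i-f_j)^2\ \asymp\ \Dir(f):=\sum_{i\sim j}(f_i-f_j)^2 ,
\end{equation}
where the last sum is over edges and $\asymp$ means equality up to factors $c,C$. Let $\lambda$ be the minimum of $\ip f{-Df}/\|f\|^2$ over $f\ne0$ of mean zero. By Eq.~\eqref{dirichlet} it is within constant factors of the algebraic connectivity of $G$. In a balanced market $-\lambda$ is the damping rate of~\cite{RS}.

\begin{example}[A common elasticity]\label{exRS}
In the markets of~\cite{RS}, participant $i$ owns good $i$ and spends on good $j$ the share $A_{ij}p_j^{-\delta}/\sum_kA_{ik}p_k^{-\delta}$ of her income. Here $\delta>0$ and $A$ is a stochastic matrix. It is shown there (Theorem 7 and Proposition 1) that $r_iA_{ij}=r_jA_{ji}$ and
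\begin{equation}\label{DRS} -D=(I-A)\bigl((1+\delta)I+\delta A\bigr). \end{equation}
So these markets are balanced. They satisfy (a)--(d) with $K$ depending only on $\delta$, the range of the $r_i$, and the smallest positive entry of $A$. For (d), note that the demand of participant $j$ for a neighboring good $i$ has elasticity at least $1$ in $p_j$, and is bounded below on the stated set of prices.
\end{example}

\begin{example}[Ratchet markets]\label{exratchet}
Let $G$ be regular of degree $\Delta$, and orient its edges. For each edge $i\to j$ create two CES participants. The first owns $1/\Delta$ units of good $i$ and has utility $\sqrt{x_i}+\sqrt{x_j}$. The second owns $1/\Delta$ units of good $j$ and has utility $x_ix_j$. Then $r=\one$, and the net payment from $i$ to $j$ is
\begin{equation}\label{flux}
\frac1\Delta\Bigl(\frac{p_i^2}{p_i+p_j}-\frac{p_j}2\Bigr)=\frac{3(p_i-p_j)+h_{ij}}{4\Delta},
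\qquad h_{ij}=\frac{(p_i-p_j)^2}{p_i+p_j}.
\end{equation}
Since $F_i$ is the net payment received at $i$, for every vector $\psi$
\begin{equation}\label{ratchet}
\ip\psi{F(p)}=\ip{D\psi}p+\frac1{4\Delta}\sum_{i\to j}(\psi_j-\psi_i)h_{ij},\qquad D=-\tfrac34\mathscr L(G),
\end{equation}
where $\mathscr L(G)$ is the normalized Laplacian. The market is balanced, and (a)--(d) hold with $K$ depending only on $\Delta$. Its equilibrium prices and its Jacobian do not depend on the orientation.
\end{example}

\section{The dynamics and our results}
\subsection{Dynamics}
Prices follow proportional t\^atonnement with noise,
\begin{equation}\label{sde} dp_i=p_iz_i(p)\,dt+\kappa\,p_i\,dW_i , \end{equation}
in the sense of It\^o, so that the shocks to prices are unbiased. Here $\kappa>0$ and the $W_i$ are independent Brownian motions of variance $t/r_i$; that is, $W$ is standard for our inner product. Only relative prices matter, and we record them as $\alpha=(I-\Pi)\log p$. We will see that $\alpha$ has a unique stationary distribution, the \emph{steady state}. All expectations below are taken in steady state.

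The linear theory replaces $\alpha$ by $\kappa\xi$, where $\xi$ is the stationary solution, in the space of mean-zero vectors, of
\begin{equation}\label{ou} d\xi=D\xi\,dt+(I-\Pi)\,dW . \end{equation}
This is the Ornstein--Uhlenbeck model of~\cite[Section 8]{RS}. Put
\[ R=\max_i\E\xi_i^2,\qquad \sigma_{ij}=\E(\xi_i-\xi_j)^2 . \]
In a balanced market the covariance of $\xi$ is $(-2D)^{-1}$, where inverses of $D$ are taken on mean-zero vectors. Then $2\sigma_{ij}$ is the effective resistance between $i$ and $j$ for the conductances $r_iD_{ij}$, and $R$ is comparable to the largest effective resistance.

\subsection{Results}
Let $\Theta=1$ if the market is balanced, and $\Theta=\log(3+1/\lambda)$ otherwise.

\begin{theorem}[The square-root law]\label{main}
For every market satisfying (a)--(d) and every $\kappa>0$, the steady state $\alpha$ can be coupled with the Gaussian vector $\xi$ so that
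\[ \E\|\alpha-\kappa\xi\|_\av^2\le C\,\Theta\,\frac{\kappa^4}\lambda . \]
Moreover $R\le C/\sqrt\lambda$, and therefore
\[ \E\|\alpha\|_\av^2\le C\Bigl(\kappa^2R+\Theta\frac{\kappa^4}\lambda\Bigr)\le C\Bigl(\frac{\kappa^2}{\sqrt\lambda}+\Theta\frac{\kappa^4}\lambda\Bigr). \]
\end{theorem}

The next theorem describes what the linear theory misses. Define mean-zero vectors $s$ and $b$ by
\begin{equation}\label{bias}
s_i=\tfrac12\E\,F_i''(\one)[\xi,\xi]=-\tfrac14\sum_{j,k}\partial_j\partial_kF_i(\one)\,\sigma_{jk},\qquad -Db=s .
\end{equation}
The two expressions for $s_i$ agree by homogeneity. A mean-zero vector $f$ defines a price index $\ip f\alpha/N$, whose size we measure by
\[ \|f\|_*=\|f\|_\av+\lambda\|D^{-1}f\|_\infty . \]
If $f$ is an eigenvector of $D$, for instance, then $\|f\|_*\le2\|f\|_\infty$.

\begin{theorem}[The bias created by noise]\label{thmbias}
For every balanced market satisfying (a)--(d), every $\kappa>0$ and every $f$ of mean zero,
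\[ \frac1N\bigl|\ip f{\E\alpha-\kappa^2b}\bigr|\le C\Bigl(\kappa^2R+\frac{\kappa^4}\lambda\Bigr)\|f\|_* . \]
\end{theorem}

The error is quadratic in the two quantities $\kappa\sqrt R$ and $\kappa^2/\sqrt\lambda$, whereas $\kappa^2b$ can be of the order of the second. This gives a two-sided bound.

\begin{theorem}[Sharpness]\label{sharp}
Every connected vertex-transitive graph has an orientation whose ratchet market satisfies, for all $\kappa^2\le c\sqrt\lambda$,
\[ \E\|\alpha\|_\av^2\asymp\kappa^2R+\frac{\kappa^4}\lambda
\qquad\text{and}\qquad
\|\E\alpha\|_\av\ge c\frac{\kappa^2}{\sqrt\lambda}-C\kappa^2R . \]
The constants depend only on the degree.
\end{theorem}

So on every such network, the noise level $\kappa^2$ up to which all balanced markets keep their mean square error below a small constant is of order $\sqrt\lambda$. On the grid $(\mathbb Z/L\mathbb Z)^d$ this is $1/L$ in every dimension, although $R$ is bounded for $d\ge3$. Our last theorem goes past this threshold. For a vertex $i=(i_1,\dots,i_d)$ of the grid, let $\ell_i$ be the distance from $i_1+\dots+i_d$ to the nearest multiple of $L$.

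\begin{theorem}[Condensation]\label{cond}
Let $d\ge3$, let $L\ge4$ be even, and take the ratchet market on $(\mathbb Z/L\mathbb Z)^d$ with every edge oriented toward smaller $\ell$. Let $\kappa\le c$ and $M\ge1$. In steady state, with probability at least $1-CM^{-1/2}-C\kappa$,
\[ \sum_{i:\ \ell_i\ge t}p_i\le 2M e^{-c\kappa^2t}\sum_ip_i\qquad\text{for all }t\ge0 . \]
The constants depend only on $d$.
\end{theorem}

At equilibrium all goods have the same value. Under noise, the value collects in a slab of width $O(\kappa^{-2})$, however large $L$ is.

The ratchet markets use two elasticities of substitution. With a single elasticity, in the class of~\cite{RS}, there is a cancellation.

\begin{prop}\label{cancel}
In the markets of Example~\ref{exRS}, $\|b\|_\infty\le CR$.
\end{prop}

\begin{remark}
Theorem~\ref{sharp} concerns the worst market on a given vertex-transitive network. We do not claim that the term $\kappa^4/\lambda$ is attained on every network, or within the class of Example~\ref{exRS}. Proposition~\ref{cancel} suggests that some markets of that class tolerate more noise.
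\end{remark}

\section{Two consequences of Walras' law}
In this section $g\in[1/2,2]^n$ is a reference price vector. Let $\osc_if$ be the oscillation of $f$ on the ball of radius $K$ about $i$. By (b), $\sum_i(\osc_if)^m\le C\sum_{i\sim j}|f_i-f_j|^m$ for $m=2,4$.

The first lemma is, for $g=\one$, a quantitative form of the inequality of~\cite{ABH}. We need it for a $g$ that is not an equilibrium.

\begin{lemma}[Dissipation]\label{diss}
For $p>0$ let $w=\log(p/g)$ and $\Gamma=\ip g{z(p)}+\ip w{F(g)}$. Then $\Gamma\ge c\,\Dir(w)$.
\end{lemma}
\begin{proof}
For real $t$ let $p^t=\max(p,e^tg)$. If $w_i>t$ then $p^t_i=p_i$ and $p^t\ge p$, so $F_i(p)\le F_i(p^t)$. Walras' law at $p^t$ and at $e^tg$ now gives
\[ \sum_{i:\,w_i>t}r_i\bigl(F_i(p)-e^tF_i(g)\bigr)\le-\sum_{i:\,w_i\le t}r_i\bigl(F_i(p^t)-F_i(e^tg)\bigr). \]
Each difference on the right is nonnegative. If $i$ has a neighbor $j$ with $w_j>t$, it is at least $e^tg_i(w_j-t)/K$, as we see from (d) by raising the price of $j$ first. Since degrees are bounded, the right side is at most $-ce^t\sum(w_j-t)$, summed over the edges with $w_i\le t<w_j$.

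Multiply by $e^{-t}$ and integrate from $t_0<\min w$ to $\infty$. The right side gives $-c\,\Dir(w)$. The left side gives
\[ \sum_ir_i\bigl((e^{-t_0}-e^{-w_i})F_i(p)-(w_i-t_0)F_i(g)\bigr), \]
which equals $-\Gamma$ by Walras' law.
\end{proof}

The second lemma says that the nonlinear part $\NL(g)=F(g)-Dg$ of the dynamics consists of local money flows, quadratic in local price differences.

\begin{lemma}[The nonlinearity is a flow]\label{flow}
Let $u=g-\one$ and $H_{ijk}=r_i\partial_j\partial_kF_i(\one)$. For all vectors $\phi$ and $w$,
\begin{align}
|\ip\phi{\NL(g)}|&\le C\sum_i\osc_i\phi\,(\osc_ig)^2,\label{flow1}\\
\Bigl|\ip\phi{\NL(g)}+\tfrac14\sum_{i,j,k}H_{ijk}(\phi_i-\phi_j)(u_j-u_k)^2\Bigr|&\le C\sum_i\osc_i\phi\,(\osc_ig)^2(|u_i|+\osc_ig),\label{flow2}
\end{align}
and the vector $X=(F'(g)-D)(gw)-w\NL(g)$ satisfies
\begin{equation}\label{flow3}
|\ip\phi X|\le C\sum_i\bigl(\osc_i\phi+|\phi_i|\,\osc_ig\bigr)\,\osc_ig\;\osc_iw .
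\end{equation}
\end{lemma}
\begin{proof}
For $0\le t\le1$ put $g^t=\one+tu$, $v=u/g^t$ and $q=g/g^t=\one+(1-t)v$. Let $H^t_{ijk}=r_ig^t_jg^t_k\,\partial_j\partial_kF_i(g^t)$. This array is bounded, is symmetric in $j,k$, and vanishes unless $j,k$ are within distance $K$ of $i$. Its sum over $i$ is zero by Walras' law, and its sums over $j$ and over $k$ are zero by homogeneity. Hence for every $f$,
\begin{align*}
\ip\phi{(F'(g)-D)(gf)}&=\int_0^1\sum_{i,j,k}H^t_{ijk}\,\phi_i\,v_j\,q_kf_k\,dt\\
&=-\frac12\int_0^1\sum_{i,j,k}H^t_{ijk}(\phi_i-\phi_j)(v_j-v_k)(q_jf_j-q_kf_k)\,dt .
\end{align*}
By Euler's identity $\NL(g)=(F'(g)-D)g$. Take $f=\one$, so that the last factor is $(1-t)(v_j-v_k)$, and note that $v_j-v_k=(u_j-u_k)/(g^t_jg^t_k)$. This gives Eq.~\eqref{flow1}. Replacing $g^t$ by $\one$ and using (c) gives Eq.~\eqref{flow2}.

For Eq.~\eqref{flow3}, subtract the identity for the pair $(\phi w,\one)$ from the identity for the pair $(\phi,w)$. The factor multiplying $H^t_{ijk}(v_j-v_k)$ becomes
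\[ (\phi_i-\phi_j)\,q_k\,(w_j-w_k)-\phi_i\,(w_i-w_j)(q_j-q_k). \qedhere \]
\end{proof}

\section{The linear theory: blocks and heat kernel bounds}
The vertices of a connected graph can be ordered so that consecutive ones are at distance at most three~\cite{Karaganis}. Fix such an order. For $m\ge0$, cut it into \emph{blocks} of $2^m$ consecutive goods, merging any remainder into the last block; if $2^m>n/2$ there is a single block. These partitions are nested. Let $\Pi_m$ replace a vector by its mean on each block of level $m$, so that $\Pi_0=I$. The squared increments of $f$ along the order sum to at most $C\Dir(f)$, so the Poincar\'e inequality on a path gives
\begin{equation}\label{poincare} \|(I-\Pi_m)f\|^2\le C4^m\Dir(f). \end{equation}
In particular $c/n^2\le\lambda\le C$.

Let $k^i_t$ be the mean-zero vector defined by $\ip{k^i_t}f=(e^{tD}(I-\Pi)f)_i$. By Eq.~\eqref{ou},
\[ \E\xi_i^2=\int_0^\infty\|k^i_t\|^2dt,\qquad \sigma_{ij}=\int_0^\infty\|k^i_t-k^j_t\|^2dt . \]
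Since $\|D\|\le C$, we have $R\ge c$ and $\sigma_{ij}\ge c$ for $i\neq j$.

\begin{lemma}\label{heat}
The following hold, and the first also holds with $D^*$ in place of $D$:
\[ \int_0^\infty\|k^i_t\|^2dt\le\frac C{\sqrt\lambda},\qquad
\int_0^\infty\|(I-\Pi_m)k^i_t\|^2dt\le C2^m,\qquad
\sum_{i\sim j}\sigma_{ij}^2\le C\Theta n . \]
In a balanced market, $\sigma_{ij}\le C$ on every edge.
\end{lemma}
\begin{proof}
For $f$ of mean zero $\|\Pi_mf\|^2\le C2^{-m}\ip{|f|}\one^2$. With Eq.~\eqref{poincare} this gives $\|f\|^2\le C(V^2\Dir(f)+V^{-1}\ip{|f|}\one^2)$ for all $V\ge1$. Both $D$ and $D^*$ generate Markov semigroups that preserve $r$, so $\ip{|k^i_t|}\one\le2$. Let $y(t)=\|k^i_t\|^2\le C$. Taking $V$ to be a large multiple of $1/y$, we find $y'\le-c\,\Dir(k^i_t)\le-cy^3$. Also $y'\le-2\lambda y$. Therefore
\[ y(t)\le C(1+t)^{-1/2}e^{-\lambda t},\qquad \int_t^\infty\Dir(k^i_\tau)\,d\tau\le Cy(t). \]
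The first claim follows. For the second, use the bound on $y$ up to time $4^m$, and Eq.~\eqref{poincare} afterwards.

In a balanced market the effective resistance of an edge is at most $1/(r_iD_{ij})\le C$, which proves the last two claims. In general, let $e_l$ be the unit vector supported at $l$. Then $\sum_{i\sim j}\|k^i_t-k^j_t\|^2=\sum_l\Dir(e^{tD}e_l)$. By the bounds above for the adjoint semigroup, the integral of this sum over $t\ge\tau^2$ is at most $Cn/\tau$. Times $t\le\tau^2$ contribute at most $C\tau$ to each $\sigma_{ij}$. So $\sum_{i\sim j}(\sigma_{ij}-C\tau)_+\le Cn/\tau$ for $\tau\ge1$, and the left side vanishes for $\tau\ge C/\sqrt\lambda$. Integrating in $\tau$ proves the third claim.
\end{proof}

\section{A reference market with bounded prices}\label{secref}
We would like to compare $p$ with the solution of $dg=Dg\,dt+\kappa g\,dW$. That solution need not stay in the range where Lemmas~\ref{diss} and~\ref{flow} apply. We therefore split its noise into scales, discard the scales above $\kappa^{-2}$, and switch each remaining scale off wherever its accumulated effect grows too large. Fine scales are almost never switched off, and coarse scales carry little of the noise.

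\subsection{Construction}
Let $J$ be the largest integer with $2^J\le\min(n,10^{-5}\kappa^{-2})$, or $J=0$ if that integer is negative. For $0\le m<J$ put
\[ y_m=\kappa^22^m,\qquad a_m=y_m^{1/4},\qquad\text{so that}\quad\sum_ma_m\le0.3 . \]
We define processes $u^0,\dots,u^{J-1}$ and set $u=\sum_mu^m$ and $g=\one+u$. Let $\chi^m_i=\min\{1,\,2(1-|u^m_i|/a_m)_+\}$. Define an operator $Q_m$, on each block $\mathcal B$ of level $m+1$, by
\[ (Q_mf)_i=\chi^m_i\Bigl(f_i-\frac{\sum_{j\in\mathcal B}r_j\chi^m_jf_j}{\sum_{j\in\mathcal B}r_j\chi^m_j}\Bigr), \]
with value $0$ if the denominator vanishes. It is a Lipschitz function of $\chi^m$. It is self-adjoint, and its quadratic form on $\mathcal B$ is $\min_t\sum_{i\in\mathcal B}r_i\chi^m_i(f_i-t)^2$. Hence
\begin{equation}\label{Qorder} 0\le Q_m\le I-\Pi_{m+1}. \end{equation}
The processes solve
\begin{equation}\label{um} du^m=Du^m\,dt+\kappa\,Q_m\Pi_m\,g\,dW . \end{equation}
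The set where $\Pi u^m=0$ and $|u^m_i|\le a_m$ for all $i,m$ is invariant. Indeed $\Pi Q_m=0$. Also, the noise in coordinate $i$ vanishes when $|u^m_i|\ge a_m$, and $e^{tD}$ does not increase the convex function $\sum_ir_i(|u^m_i|-a_m)_+^3$, so that function stays at zero. We work on this set. Then $0.7\le g\le1.3$, $\ip g\one=N$, and
\begin{equation}\label{geq}
dg=Dg\,dt+\kappa\,S\,g\,dW,\qquad S=\sum_{m<J}Q_m\Pi_m=:I-\Pi-T .
\end{equation}
The operator $T$ represents the discarded noise, and $\Pi T=0$.

\subsection{The steady state}
We write $\dr Y$ for the drift of an It\^o process $Y$. Solutions of Eq.~\eqref{sde} exist for all time, because $z\ge-1$ and $\ip p\one$ is a positive local martingale. The function $N\log(\ip p\one/N)-\ip\one{\log p}$ is nonnegative. By Lemma~\ref{diss} with $g=\one$, its drift is at most $-c\,\Dir(\alpha)+\kappa^2n/2$. So the time averages of $\E\,\Dir(\alpha)$ are bounded. (This is the classical argument mentioned in the introduction; it gives $\E\|\alpha\|_\av^2\le C\kappa^2/\lambda$.)

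By the Krylov--Bogoliubov theorem, the Markov process $(\alpha,\xi,u^0,\dots,u^{J-1})$, driven by a single $W$, has a stationary version, and $\E\,\Dir(\alpha)<\infty$ by Fatou's lemma. The process $\alpha$ by itself is a diffusion with nondegenerate additive noise on the mean-zero vectors, so its stationary distribution is unique by Doob's theorem. See~\cite{DZ} for both results. We fix a stationary version, defined for all real times. It is the coupling in Theorem~\ref{main}.

We will use the following fact. \emph{Suppose that a function $Y$ of the stationary state has integrable quadratic variation rate, and that $(\dr Y)_+$ is integrable. Then $\E\,\dr Y=0$.} Indeed, the time average of $\dr Y$ tends to zero in probability, and by the ergodic theorem its limit has mean $\E\,\dr Y$.

\subsection{Estimates}
\begin{lemma}\label{ref}
For all goods $i,j$,
\begin{equation}\label{ref1}
\E\|T\|_\HS^2\le C\kappa^2n,\qquad \E u_i=0,\qquad \E u_i^4\le C\kappa^4R^2,\qquad \E(u_i-u_j)^4\le C\kappa^4\sigma_{ij}^2 .
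\end{equation}
Moreover
\begin{equation}\label{ref2}
\E\|u-\kappa\xi\|^2\le C\kappa^4n/\lambda,\qquad \E\,\Dir(u-\kappa\xi)\le C\kappa^4nR ,
\end{equation}
and $\E\|S^*f\|^4\le C\|f\|^4$ for every deterministic $f$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{um},
\[ u^m_i(0)=\kappa\int_{-\infty}^0\ip{g\,\Pi_mQ_mk^i_{-t}}{dW(t)} . \]
By Eq.~\eqref{Qorder} and Lemma~\ref{heat}, the quadratic variation of this integral is at most $Cy_m$. The Burkholder--Davis--Gundy inequality gives $\E(u^m_i)^8\le Cy_m^4$, and so
\begin{equation}\label{rare} \Pr(\chi^m_i\ne1)\le Cy_m^4/a_m^8=Cy_m^2 . \end{equation}

Let $B_m=I-\Pi_{m+1}-Q_m$, so that $0\le B_m\le I$ and $B_m\Pi_{m+1}=0$. Consider one block of level $m+1$ and a vector $f$ supported on it with mean zero. Write $\chi=\chi^m$, and let $\beta$ be the mean of $1-\chi$ on the block. Then
\[ \ip f{B_mf}=\sum r_i(1-\chi_i)f_i^2+\frac{\bigl(\sum r_i(1-\chi_i)f_i\bigr)^2}{\sum r_i\chi_i}. \]
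If $\beta\le1/2$, the second term is at most the first, by Cauchy--Schwarz. If $\beta>1/2$, the total is at most $\|f\|^2\le2\beta\|f\|^2$. In both cases
\[ \|B_mf\|^2\le\ip f{B_mf}\le2\sum r_i(1-\chi_i+\beta)f_i^2 . \]
Summing over blocks and using Eq.~\eqref{rare}, we obtain for every deterministic $f$
\begin{equation}\label{Bm}
\E\|B_mf\|^2\le Cy_m^2\|f\|^2,\qquad \E\|B_mf\|^4\le Cy_m^2\|f\|^4 .
\end{equation}

The sum $\sum_m(I-\Pi_{m+1})\Pi_m$ telescopes to $I-\Pi_J$. Hence $T=(\Pi_J-\Pi)+\sum_mB_m\Pi_m$. By the choice of $J$, either $\Pi_J=\Pi$, or $\Pi_J$ has rank at most $n2^{-J}\le C\kappa^2n$. The projection $\Pi_m$ has rank at most $n2^{-m}$, so Eq.~\eqref{Bm} gives
\[ \E\|B_m\Pi_m\|_\HS^2\le Cy_m^2n2^{-m}=Cy_m\kappa^2n . \]
As $\sum_my_m^{1/2}\le C$, Minkowski's inequality proves the bound on $T$. In the same way, the second part of Eq.~\eqref{Bm} and the formula $S^*=I-\Pi_J-\sum_m\Pi_mB_m$ prove the bound on $S^*f$.

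Next, $u_i(0)=\kappa\int_{-\infty}^0\ip{gS^*k^i_{-t}}{dW(t)}$. This has mean zero. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[ (\E u_i^4)^{1/2}\le C\kappa^2\int_0^\infty\bigl(\E\|S^*k^i_t\|^4\bigr)^{1/2}dt\le C\kappa^2R . \]
The same argument with $k^i_t-k^j_t$ completes Eq.~\eqref{ref1}.

Finally, $\eta=u-\kappa\xi$ solves $d\eta=D\eta\,dt+\kappa Z\,dW$ with the operator $Z=(I-\Pi)u-Tg$. With $e_l$ the unit vector at $l$,
\[ \E\|\eta\|^2=\kappa^2\int_0^\infty\E\|e^{tD}Z\|_\HS^2\,dt
\le2\kappa^2\sum_l\E u_l^2\int_0^\infty\|e^{tD}(I-\Pi)e_l\|^2dt+\frac{C\kappa^2}\lambda\E\|T\|_\HS^2 . \]
By Lemma~\ref{heat} and Eq.~\eqref{ref1}, both terms are at most $C\kappa^4n/\lambda$. Stationarity of $\|\eta\|^2$ gives $2\E\ip\eta{-D\eta}=\kappa^2\E\|Z\|_\HS^2\le C\kappa^4nR$.
\end{proof}

\section{Proof of Theorem~\ref{main}: entropy relative to the reference}
Let $w=\log(p/g)$, and let $\Gamma$ be as in Lemma~\ref{diss}. The martingale part of $dw$ is $\kappa g^{-1}(\Pi+T)g\,dW$. It\^o's formula for the function $g\log(p/g)$ gives
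\begin{equation}\label{ito}
\dr(gw)=g\,z(p)+(w-\one)\,Dg-\iota ,
\end{equation}
where $\iota_i\ge0$ is $g_i/2$ times the quadratic variation rate of $w_i$. Thus
\[ \ip\iota\one=\tfrac12\kappa^2\|g^{-1/2}(\Pi+T)g\|_\HS^2 . \]
Expand the square. The term $\|g^{-1/2}\Pi g\|_\HS^2$ is the product of the means of $1/g$ and $g^2$, which is at most $1+C\|u\|_\av^2$ because $u$ has mean zero. Since $\Pi T=0$, the cross term equals $2\ip{(g^{-1}-\one)\Pi g}{Tg}_\HS$, which is at most $C\|u\|_\av\|T\|_\HS$. By Lemma~\ref{ref} and $R\le C/\sqrt\lambda\le Cn$,
\begin{equation}\label{iota} \E\ip\iota\one\le\tfrac12\kappa^2+C\kappa^4n . \end{equation}

Now let
\[ \Phi=N\log\bigl(\ip p\one/N\bigr)-\ip gw . \]
Since $\ip g\one=N$, this is unchanged when $p$ is rescaled, so it is a function of the stationary state. Its quadratic variation rate is integrable, because $\E\,\Dir(\alpha)<\infty$. By Walras' law and Cauchy--Schwarz, the drift of the first term is $-\frac12\kappa^2N\|p\|^2/\ip p\one^2\le-\frac12\kappa^2$. With Eq.~\eqref{ito},
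\[ \dr\Phi\le-\Gamma+\ip w{\NL(g)}+\ip\iota\one-\tfrac12\kappa^2 . \]
By Eq.~\eqref{flow1} and Lemma~\ref{diss}, $\ip w{\NL(g)}\le\Gamma/2+C\sum_{i\sim j}(u_i-u_j)^4$. We take expectations and use $\E\,\dr\Phi=0$. Lemmas~\ref{heat} and~\ref{ref} and Eq.~\eqref{iota} then give the central estimate
\begin{equation}\label{central} c\,\E\,\Dir(w)\le\E\Gamma\le C\Theta\kappa^4n . \end{equation}

To finish, write
\[ \alpha-\kappa\xi=(I-\Pi)w+(I-\Pi)(\log g-u)+(u-\kappa\xi). \]
The first term has mean square norm at most $C\Theta\kappa^4n/\lambda$, by Eq.~\eqref{central} and the definition of $\lambda$. For the second, $|\log g_i-u_i|\le Cu_i^2$ gives the bound $C\kappa^4R^2n\le C\kappa^4n/\lambda$. The third is bounded in Eq.~\eqref{ref2}. Dividing by $N\asymp n$ proves the theorem. \qed

\section{The bias in terms of effective resistances}
\subsection{Proof of Theorem~\ref{thmbias}}
The market is now balanced. So $\Theta=1$, and $\E(\osc_ig)^4\le C\kappa^4$ for every $i$. Let $\psi=-D^{-1}f$. We test Eq.~\eqref{ito} against $\psi$.

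First we linearize $z(p)$ about $g$. Define
\[ \rho_i=g_i\Bigl(z_i(p)-z_i(g)-\sum_j\partial_jz_i(g)\,g_jw_j\Bigr),
\quad\text{so that}\quad
g\,z(p)=F(g)+F'(g)(gw)-wF(g)+\rho . \]
By homogeneity we may subtract the constant $w_i$ from $w$ in computing $\rho_i$. If $\osc_iw\le1/10$, then $|\rho_i|\le C(\osc_iw)^2$ by (c). Otherwise $\rho_i\ge-C(\osc_iw)^2$, because $z_i\ge-1$. Walras' law and its derivative show that $\ip\rho\one=\Gamma$. So Eq.~\eqref{central} gives
\begin{equation}\label{rho} \E\ip{|\rho|}\one\le\E\Gamma+C\,\E\,\Dir(w)\le C\kappa^4n . \end{equation}
With $X$ as in Lemma~\ref{flow}, Eq.~\eqref{ito} becomes
\[ \dr(gw)=D(gw)+\NL(g)+X+\rho-\iota . \]

Put $\bar w=\ip gw/N$ and $\bar\psi=\ip g\psi/N$. The quantity $Y=\ip\psi{gw}-\ip\psi g\bar w$ is unchanged when $p$ is rescaled, and
\begin{equation}\label{driftY}
\dr Y=-\ip f{g(w-\bar w)}+\ip\psi{\NL(g)}+\ip{\psi-\bar\psi}{X+\rho-\iota}-\frac{\kappa^2}N\ip{g^2S^*\psi}{\one+S^*w}.
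\end{equation}
The last term is the covariation of $\ip\psi g$ and $\bar w$. We estimate the four terms. The estimates also show that they are integrable, so that $\E\,\dr Y=0$.

\emph{First term.} We have $\ip f\alpha=\ip f{\log g+w-\bar w}$. By Lemma~\ref{ref}, $|\E\log g_i|\le C\kappa^2R$ and $\E u_i^2\le C\kappa^2R$. By Eq.~\eqref{central}, $\E\|w-\bar w\|^2\le C\kappa^4n/\lambda$. Hence
\[ \bigl|\E\ip f{g(w-\bar w)}-\ip f{\E\alpha}\bigr|\le C\sqrt n\,\|f\|\bigl(\kappa^2R+\kappa^3\sqrt{R/\lambda}\bigr). \]

\emph{Second term.} By Eq.~\eqref{bias}, $\ip fb=\ip\psi s=-\frac14\sum H_{ijk}(\psi_i-\psi_j)\sigma_{jk}$. For $j,k$ within distance $K$ of $i$,
\[ \bigl|\E(u_j-u_k)^2-\kappa^2\sigma_{jk}\bigr|\le C\kappa\bigl(\E\,[\osc_i(u-\kappa\xi)]^2\bigr)^{1/2}. \]
So Eqs.~\eqref{flow2} and~\eqref{ref2} give
\[ \bigl|\E\ip\psi{\NL(g)}-\kappa^2\ip fb\bigr|\le C\kappa^3\sqrt{nR\,\Dir(\psi)} . \]

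\emph{Third term.} By Eqs.~\eqref{flow3}, \eqref{iota}, \eqref{central} and~\eqref{rho}, its mean absolute value is at most
\[ C\kappa^3\sqrt{n\,\Dir(\psi)}+C(\kappa^4n+\kappa^2)\|\psi\|_\infty . \]

\emph{Fourth term.} It vanishes if $J=0$. Otherwise Eqs.~\eqref{poincare} and~\eqref{Qorder} give
\[ \|S^*w\|\le\sum_m\|Q_mw\|\le C2^J\Dir(w)^{1/2}\le C\kappa^{-2}\Dir(w)^{1/2}, \]
so $\E\|S^*w\|^2\le Cn$. Also $\E\|S^*\psi\|^2\le Cn\|\psi\|_\infty^2$. The mean absolute value of the term is therefore at most $C\kappa^2\|\psi\|_\infty$.

Add these bounds, use $\Dir(\psi)\le C\|f\|^2/\lambda$, and divide by $N$:
\[ \frac1N\bigl|\ip f{\E\alpha-\kappa^2b}\bigr|\le C\bigl(\kappa^2R+\kappa^3\sqrt{R/\lambda}\bigr)\|f\|_\av+C\Bigl(\frac{\kappa^4}\lambda+\frac{\kappa^2}{n\lambda}\Bigr)\lambda\|\psi\|_\infty . \]
Finally $2\kappa^3\sqrt{R/\lambda}\le\kappa^2R+\kappa^4/\lambda$, and $1/(2\lambda)\le\E\|\xi\|^2\le NR$. \qed

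\subsection{Proof of Proposition~\ref{cancel}: a common elasticity}
In Example~\ref{exRS}, $\ip\psi{F(p)}$ is a linear function of $p$ plus
\[ \sum_{i,j}r_iA_{ij}\bigl(\psi_j-(A\psi)_i\bigr)\frac{p_ip_j^{-\delta}}{(Ap^{-\delta})_i}. \]
Expand the fraction to second order at $\one$. Terms that do not depend on $j$ drop out, and we are left with
\[ \ip\psi s=\delta\sum_{i,j}r_iA_{ij}\bigl(\psi_j-(A\psi)_i\bigr)\Bigl(\frac{1+\delta}2\,\E\xi_j^2-P_{ij}\Bigr),
\qquad P_{ij}=\E\,(\xi+\delta A\xi)_i\,\xi_j . \]
By Eq.~\eqref{DRS} the covariance of $\xi$ commutes with the self-adjoint operator $A$, so $P_{ij}=P_{ji}$. Write $\psi_j-(A\psi)_i=(\psi_j-\psi_i)+((I-A)\psi)_i$. The sum $\sum_{i,j}r_iA_{ij}(\psi_j-\psi_i)P_{ij}$ vanishes by antisymmetry, and $\sum_ir_iA_{ij}(\psi_j-\psi_i)=r_j((I-A)\psi)_j$. Hence $s=(I-A)q$ for a vector $q$ with $\|q\|_\infty\le CR$. By Eq.~\eqref{DRS}, $b=(I-\Pi)((1+\delta)I+\delta A)^{-1}q$. The inverse has norm at most $1$ on $\ell^\infty$, which proves the proposition. \qed

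\section{Ratchet markets}
\subsection{Proof of Theorem~\ref{sharp}: vertex-transitive networks}
We first find a bounded vector $\psi$ with
\begin{equation}\label{testfn}
\frac1n\sum_{i\sim j}|\psi_i-\psi_j|\ge\frac c{\sqrt\lambda}\bigl(\|D\psi\|_\av+\lambda\bigr),\qquad\|\psi\|_\infty\le1 .
\end{equation}
Let $\phi$ be a centered Gaussian vector whose covariance is a multiple of the projection on the $\lambda$-eigenspace of $-D$. By transitivity we can normalize it so that $\E\phi_i^2=1$ for all $i$. Then for each $i$
\[ \sum_{j:\,j\sim i}\E(\phi_i-\phi_j)^2=2\,\E\,\phi_i\sum_{j:\,j\sim i}(\phi_i-\phi_j)=\tfrac83\Delta\lambda . \]
Let $\psi=\sin(\phi+\vartheta)$, where $\vartheta$ is an independent uniform angle. Averaging over $\vartheta$ first,
\[ \E|\psi_i-\psi_j|=\frac4\pi\,\E\Bigl|\sin\frac{\phi_i-\phi_j}2\Bigr|\ge c\bigl(\E(\phi_i-\phi_j)^2\bigr)^{1/2}, \]
since $\phi_i-\phi_j$ is Gaussian with variance at most $4$. So the left side of Eq.~\eqref{testfn} has mean at least $c\sqrt\lambda$. By Taylor's formula $|(D\psi)_i|\le\lambda|\phi_i|+\sum_{j:\,j\sim i}(\phi_i-\phi_j)^2$, so $\E\|D\psi\|_\av\le C\lambda$. Thus Eq.~\eqref{testfn} holds in expectation for a small $c$, and hence for some realization, which we fix.

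Orient each edge toward its endpoint with larger $\psi$, breaking ties arbitrarily. Let $f=-D\psi$, so that $\|f\|_*\le\|D\psi\|_\av+2\lambda$. By Eqs.~\eqref{ratchet} and~\eqref{testfn},
\[ \frac1n\ip fb=\frac1n\ip\psi s=\frac1{8\Delta n}\sum_{i\sim j}|\psi_i-\psi_j|\,\sigma_{ij}\ge\frac c{\s    qrt\lambda}\|f\|_* . \]
Write $x=\kappa^2/\sqrt\lambda$ and $y=\kappa\sqrt R$. Since $y^2\le Cx$, both are small when $\kappa^2\le c\sqrt\lambda$. Theorem~\ref{thmbias} gives
\[ \|\E\alpha\|_\av\ge cx-C(x^2+y^2)\ge\tfrac12cx-Cy^2 , \]
which is the second assertion.

Let $\mu=(\E\|\alpha\|_\av^2)^{1/2}$. The last display shows $x\le C\mu+Cy^2$. By transitivity $\E\|\xi\|_\av^2=R$, so Theorem~\ref{main} gives $y\le\mu+Cx\le C\mu+Cy^2$. As $y$ is small, $y\le C\mu$, and then $x\le C\mu$. The matching upper bound is Theorem~\ref{main}. \qed

\subsection{Proof of Theorem~\ref{cond}: beyond the threshold}
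Here $r=\one$. Let $\pi=p/\ip p\one$ be the distribution of value. We first show that it is spread over many goods:
\begin{equation}\label{spread} \E\|\pi\|^2\le C\kappa^d\qquad\text{if }L\ge1/\kappa . \end{equation}
Since $h_{ij}\le|p_i-p_j|$, Eq.~\eqref{flux} gives $\ip p{F(p)}\le-c\,\Dir(p)$. By It\^o's formula,
\[ \dr\|\pi\|^2=2\ip\pi{F(\pi)}+\kappa^2\Bigl(\|\pi\|^2+3\|\pi\|^4-4\sum_i\pi_i^3\Bigr)\le-c\,\Dir(\pi)+4\kappa^2\|\pi\|^2 , \]
so $\E\,\Dir(\pi)\le C\kappa^2\E\|\pi\|^2$. Comparing $\pi$ with its moving average over cubes of side $V\le L$ gives $\|\pi\|^2\le CV^2\Dir(\pi)+2V^{-d}$. Taking $V$ to be a small multiple of $1/\kappa$ proves Eq.~\eqref{spread}.

Next we show that noise keeps the flows $h$ active. For an edge $e=ij$ and $\kappa\le1$,
\begin{equation}\label{active}
\dr h_e\ge\tfrac12\kappa^2(p_i+p_j)-C\sum_{e':\,e'\cap e\ne\emptyset}h_{e'} .
\end{equation}
Indeed, the second-order term in It\^o's formula is
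\[ \frac{8\kappa^2p_i^2p_j^2}{(p_i+p_j)^3}=\frac{\kappa^2(p_i+p_j-h_e)^2}{2(p_i+p_j)}\ge\tfrac12\kappa^2(p_i+p_j)-\kappa^2h_e . \]
For the first-order terms we use $|\partial_ih_e|\le3\sqrt{h_e/(p_i+p_j)}\le3$ and
\[ |F_i(p)|\le\sum_{k:\,k\sim i}|p_k-p_i|\le\sum_{k:\,k\sim i}\bigl(h_{ik}+\sqrt{2p_ih_{ik}}\bigr). \]
The product is at most $C\sum_k(h_{ik}+\sqrt{h_eh_{ik}})$, and likewise at $j$. This proves Eq.~\eqref{active}.

Let $\varepsilon>0$ be a small constant, $\theta=\varepsilon\Delta\kappa^2/8$, and $\psi_i=\cosh(\theta\ell_i)$. Then $D\psi\le\theta^2\psi$. Every edge $e$ joins two consecutive levels $\ell,\ell+1$, and $\psi$ decreases along its orientation by
\[ \gamma_e=2\sinh(\theta/2)\,\sinh\bigl(\theta(\ell+\tfrac12)\bigr). \]
For small $\theta$, the values $\gamma_e$ of adjacent edges differ by a factor at most $4$, and $\theta(\psi_i/2-1)\le\gamma_e\le2\theta\psi_i$ at either endpoint $i$ of $e$. Define
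\[ U=\ip\psi p-\varepsilon\sum_e\gamma_eh_e . \]
Since $h_{ij}\le p_i+p_j$, we have $\frac12\ip\psi p\le U\le\ip\psi p$. By Eq.~\eqref{ratchet},
\[ \dr\ip\psi p\le\theta^2\ip\psi p-\frac1{4\Delta}\sum_e\gamma_eh_e . \]
Fix $\varepsilon$ so small that this last sum absorbs the error terms from Eq.~\eqref{active}. Then
\[ \dr U\le\theta^2\ip\psi p-\tfrac12\varepsilon\kappa^2\Delta\theta\bigl(\tfrac12\ip\psi p-\ip\one p\bigr)\le-\theta^2U+4\theta^2\ip\one p . \]

It remains to normalize. Let $\Lambda=\log(U/\ip\one p)\ge-\log2$ and $\tilde\pi_i=p_i\partial_iU/U$. The quadratic variation rate of $\Lambda$ is $\kappa^2\|\tilde\pi-\pi\|^2$, and
\[ \dr\Lambda\le-\theta^2+4\theta^2e^{-\Lambda}+\tfrac12\kappa^2\bigl(\|\pi\|^2-\|\tilde\pi\|^2\bigr). \]
Let $\varphi(\Lambda)=2\log(1+e^{(\Lambda-a)/2})$ with $a=\log(M/2)$. Then $0\le\varphi'\le\min(1,e^{(\Lambda-a)/2})$ and $\varphi''\le\varphi'/2$. Therefore
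\[ \dr\varphi(\Lambda)\le\varphi'(\Lambda)\bigl(-\theta^2+4\theta^2e^{-\Lambda}+\kappa^2\|\pi\|^2\bigr). \]
For fixed $L$ the drift and the quadratic variation rate of $\varphi(\Lambda)$ are bounded, so the left side has mean zero. If $L\ge1/\kappa$, Eq.~\eqref{spread} now gives
\[ \Pr\bigl(\ip\psi\pi>M\bigr)\le\Pr(\Lambda>a)\le2\,\E\varphi'(\Lambda)\le CM^{-1/2}+C\kappa^{d-2}. \]
If $L<1/\kappa$ then $\psi\le2$, and the bound on $\Pr(\ip\psi\pi>M)$ is trivial. On the event $\ip\psi\pi\le M$, the goods with $\ell_i\ge t$ carry at most a fraction $M/\cosh(\theta t)\le2Me^{-\theta t}$ of the total value. Since $\theta\asymp\kappa^2$ and $d\ge3$, this proves the theorem. \qed

\end{document}
% Typographical correction: in Section 9.1, "\s    qrt\lambda" should read "\sqrt\lambda".
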